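# Optimal List Coupling for Diffusion Draft Trees by Score Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier for a diffusion draft tree receives $K$ independent Gaussian drafts and must output an exact target sample, which should be one of the drafts as often as possible. Bullo et al. (2026b) showed that the best acceptance probability is $1-\sup_s\{\Phi(s)^K-\Phi(s-\delta)\}$, where $\delta$ is the normalized distance between the proposal and target means. Their proof of attainability uses discretization, max-flow/min-cut, a weak limit of couplings and a rearrangement step. We replace all four with an explicit rule. Each draft is scored by its projection toward the target mean, some scores are redrawn from a common pool, and the draft with the highest score is maximally coupled with the target. Optimality follows from one convex-combination identity and one integral. The exactness argument also covers rank-aware speculative sampling with arbitrary rank weights.

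## 1 Introduction

Speculative sampling reduces the number of sequential network calls in diffusion generation without changing the output law (De Bortoli et al., 2025). Draft trees offer $K$ independent candidates for each transition (Bullo et al., 2026a), and a round continues as long as some candidate is accepted. The basic question at a node is therefore how often an exact verifier can accept.

Bullo et al. (2026b) answer this question in the paper that introduces *rank-aware speculative sampling* (RASS). Their Theorem 2 says that RASS is exact, and their Proposition 3 determines the optimum over all exact verifiers. The difficult part is to show that the optimum is attained. They bin the samples, solve a finite flow problem, lift its solution to a continuous coupling and extract a weakly convergent subsequence. They then control the limit by the Portmanteau theorem and reduce a supremum over Borel sets to half-lines. This gives no explicit verifier, and they leave open the design of an efficient one that reaches the bound.

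We start from the rule that selects the draft with the largest projection. Compared with the target, its law has too little mass in the tails and too much in between. The shortage in the right tail cannot be avoided. We remove the shortage in the left tail by **score resampling**: some low and middle drafts give up their scores and draw new ones from a common pool. The scores remain standard Gaussian, so the drafts in the right tail win exactly as often as before.

**Contributions.**

(i) We give an elementary proof of the optimal list acceptance formula, including attainment, for every $K\ge1$, every $\delta\ge0$ and every dimension (Theorem 3). It uses no duality theorem, approximation or compactness.

(ii) The proof supplies an optimal verifier (Algorithm 1). Its parameters are at most two scalar roots and one scalar integral.

(iii) We prove exactness for all selection rules based on the projections at once (Theorem 2). This includes RASS with any feasible weights.

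The proofs rely on no earlier result about list couplings. Appendix A credits the ideas on which they build.

## 2 Background

**Notation.** The functions $\phi$ and $\Phi$ are the density and distribution function of $\mathcal N(0,1)$, and $x_+=\max\{x,0\}$. Integrals are with respect to Lebesgue measure, over $\mathbb R$ unless limits are shown.

**List coupling.** At a node, the proposal and target are $P=\mathcal N(\mu_p,\sigma^2I_d)$ and $Q=\mathcal N(\mu_q,\sigma^2I_d)$, with $\sigma>0$. Put $\delta=\|\mu_q-\mu_p\|/\sigma$. A verifier sees i.i.d. drafts $\widehat Y_1,\dots,\widehat Y_K\sim P$ and returns a random state $Y$. It is *exact* if $Y\sim Q$, and it *accepts* if $Y\in\{\widehat Y_1,\dots,\widehat Y_K\}$. We maximize the probability of acceptance over all couplings of $P^{\otimes K}$ and $Q$.

**Scalar coordinates.** If $\delta=0$, every verifier considered here returns $\widehat Y_1$. For $\delta>0$, let $e=(\mu_q-\mu_p)/(\sigma\delta)$ and write
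$$
\widehat Y_k=\mu_p+\sigma(\widehat S_ke+Z_{\perp,k}),\qquad Z_{\perp,k}\perp e .
$$
The projections $\widehat S_k\sim\mathcal N(0,1)$ and the orthogonal parts $Z_{\perp,k}\sim\mathcal N(0,I_d-ee^\top)$ are all independent. A state $\mu_p+\sigma(Se+Z_\perp)$ has law $Q$ precisely when $S$ has density $q_\delta(s)=\phi(s-\delta)$ and $Z_\perp\sim\mathcal N(0,I_d-ee^\top)$ is independent of $S$.

## 3 Score Resampling

Throughout this section $\delta>0$. Define
$$
\rho(s)=\exp(\delta s-\delta^2/2),\qquad g(s)=K\Phi(s)^{K-1}.
$$
Then $\rho\phi=q_\delta$ is the target density, and $g\phi$ is the density of $\max_k\widehat S_k$. Both integrate to one, so
$$
H(s):=\Phi(s)^K-\Phi(s-\delta)=\int_{-\infty}^s(g-\rho)\phi=\int_s^\infty(\rho-g)\phi. \tag{1}
$$

**Resampling probabilities.** The function $\log\Phi$ is concave, because $\Phi(s)/\phi(s)=\int_0^\infty \exp(st-t^2/2)\,dt$ increases with $s$. Hence $\log(g/\rho)$ is concave, and $\{g>\rho\}$ is an open interval $(a,c)$. It is bounded above because $g\le K$ and $\rho(s)\to\infty$ as $s\to\infty$. It is nonempty because $g\phi$ and $\rho\phi$ are distinct probability densities.

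Let $\lambda=\rho(a)$, with $\lambda=0$ if $a=-\infty$. Since $\rho$ is strictly increasing,
$$
g\le\rho<\lambda\ \text{ on }(-\infty,a),\qquad
\lambda<\rho<g\ \text{ on }(a,c),\qquad
g\le\rho\ \text{ on }[c,\infty). \tag{2}
$$
To the left of $c$, therefore, $\rho$ lies between $g$ and the constant $\lambda$. Set $\theta=(g-\rho)/(g-\lambda)$ on $(-\infty,c)\setminus\{a\}$ and $\theta=0$ elsewhere. Then $0\le\theta\le1$ and
$$
\rho=(1-\theta)\,g+\theta\lambda\qquad\text{on }(-\infty,c). \tag{3}
$$
At a finite $a$, this holds because $g(a)=\rho(a)$. Put $\zeta=\int\theta\phi$, which is positive since $\theta>0$ on $(a,c)$.

**Score-based selection.** Independently for each draft, define a score
$$
W_k=\begin{cases}
\text{a fresh draw from the density }\theta\phi/\zeta,&\text{with probability }\theta(\widehat S_k),\\[2pt]
\widehat S_k,&\text{otherwise},
\end{cases} \tag{4}
$$
and select $J=\arg\max_kW_k$. Only the scores are redrawn. The drafts themselves do not change.

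**Proposition 1 (Law of the selected draft).** *The projection $\widehat S_J$ has density*
$$
p=\big[(1-\theta)\,g+\theta m\big]\phi,\qquad\text{where }\ m=\lambda+H(c)/\zeta\ \ge\ \lambda. \tag{5}
$$

Comparing (5) with (3) shows that the selected draft supplies all the target mass to the left of $c$.

**Verification by maximal coupling.** Any selected index $J$ whose projection $\widehat S_J$ has density $p$ can be passed to the usual accept-or-correct step, given in lines 3–4 below.

> **Algorithm 1: Verification by score resampling**
>
> 1. If $\delta=0$, return $\widehat Y_1$.
> 2. Draw the scores (4), set $J=\arg\max_kW_k$, and let $p$ be as in (5).
> 3. With probability $\min\{1,q_\delta(\widehat S_J)/p(\widehat S_J)\}$, return $\widehat Y_J$.
> 4. Otherwise draw $S$ with density proportional to $(q_\delta-p)_+$, and return $\mu_p+\sigma(Se+Z_{\perp,1})$.

RASS differs only in line 2. It draws a rank $R$ from a probability vector $\omega$, independently of the drafts, and selects the draft with the $R$-th smallest projection. For $p$ it uses
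$$
p_\omega(s)=K\phi(s)\sum_{r=1}^K\omega_r\binom{K-1}{r-1}\Phi(s)^{r-1}\big(1-\Phi(s)\big)^{K-r}. \tag{6}
$$

## 4 Theoretical Analysis

We state exactness first and optimality second. The proofs are in Appendix B.

**Theorem 2 (Exactness).** *Replace line 2 of Algorithm 1 by any rule that computes $J$ from $\widehat S_1,\dots,\widehat S_K$ and independent randomness, and let $p$ be the density of $\widehat S_J$. For all $K\ge1$ and $\delta\ge0$, the resulting verifier is exact, and using it along a draft tree preserves the law of the target chain. For $\delta>0$, it reaches line 4 with probability $\int(q_\delta-p)_+$. In particular, score resampling is exact, and so is RASS for every $\omega$.*

The next statement is Proposition 3 of Bullo et al. (2026b), together with an explicit maximizer.

**Theorem 3 (Optimal list acceptance).** *For all $K\ge1$, $\delta\ge0$ and $d\ge1$, the largest acceptance probability over all couplings of $P^{\otimes K}$ and $Q$ is*
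$$
\alpha_K^{\mathrm{up}}(\delta)=1-\sup_{s\in\mathbb R}\big\{\Phi(s)^K-\Phi(s-\delta)\big\}.
$$
*Algorithm 1 attains it. For $\delta>0$, the supremum is attained at $s=c$.*

For $K=1$ we have $g=1$, $a=-\infty$ and $c=\delta/2$. The theorem then gives the classical value $2(1-\Phi(\delta/2))$.

For $K=2$ and $\delta=1$, the crossings are $a\approx-1.486$ and $c\approx1.028$ (Bullo et al., 2026b, Appendix D.2), so Algorithm 1 accepts with probability about $0.792$. Appendix D.1 of that paper reports gaps of up to $0.037$ between optimized RASS and $\alpha_K^{\mathrm{up}}$ over the tested parameters. Algorithm 1 closes these gaps.

## 5 Limitations

The construction needs an increasing likelihood ratio $\rho$ for which $\{g>\rho\}$ is an interval. This holds throughout the Gaussian setting of the theorem, but not for arbitrary pairs of laws, to which the flow argument still applies. Optimality refers to acceptance at a single node. We report no experiments and make no claim about wall-clock time. A numerical implementation is subject to root-finding and quadrature error.

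## 6 Conclusion and Future Work

To the left of the last crossing, the target likelihood ratio is a convex combination of the top-rank likelihood ratio and a constant. Reading the coefficient as a probability of redrawing a score gives an optimal verifier and a short proof of the optimal acceptance formula. It remains to measure the gain on full draft trees, and to see whether several pools give an equally simple rule when there are more crossings.

## 7 Disclosure of Using AI

This paper, including its proofs, was produced by an AI system.

## A Related Work

**Speculative diffusion sampling.** The closest work is Bullo et al. (2026b). The formula in Theorem 3, the threshold argument for its upper bound and the exactness of RASS are due to them. Our proof of Theorem 2 condenses their argument by treating acceptance and correction together. They also identify the two crossings of $g$ and $\rho$ when analyzing top-rank selection (their Appendix C.4), but do not use them for attainability. Our contribution is the attainability argument (3)–(5).

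**Multi-draft coupling.** Sun et al. (2023) pose verification as an optimal transport problem. Selecting one draft and then applying a single-draft correction is the canonical decomposition of Khisti et al. (2025). On finite alphabets, Hu et al. (2025) compute the optimal value by linear programming duality. Thomas and Pal (2025) approximate an optimal verifier using flows, polymatroids and convex minimization. Their inner and outer systems correspond to the two sides of $c$. Chen et al. (2026) find the optimum within the smaller class of sequential verifiers.

In the continuous setting, the duality theorem of Strassen (1965) could replace the discretization and weak limit. That would move the existence of the coupling into the cited theorem, whereas the proof here constructs it.

**Auctions and martingale couplings.** Deciding which laws can be obtained by selecting one of $K$ i.i.d. samples is the symmetric reduced-form auction problem (Border, 1991). Hart and Reny (2015) characterize the answer by second-order stochastic dominance. We borrow from them, and from Kleiner et al. (2021), the view of a selection law as an averaged form of the top-rank law.

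Jourdain and Margheriti (2018) carry out such averaging explicitly for general laws in convex order, by pairing points of deficit with points of surplus. Here (2) lets a single pool replace the pairing. Keeping a value or replacing it by an independent draw is the "truth-or-noise" device of Lewis and Sappington (1994). In (4), the replacement probability depends on the value.

## B Theoretical Analysis

### B.1 Proof of Proposition 1

The pairs $(\widehat S_k,W_k)$ are i.i.d., and each score has density
$$
(1-\theta)\phi+\zeta\cdot\theta\phi/\zeta=\phi .
$$
So ties have probability zero, and given $(\widehat S_1,W_1)$ the first draft wins with probability $\Phi(W_1)^{K-1}=g(W_1)/K$. By symmetry and (4), for every Borel set $A$,
$$
\Pr(\widehat S_J\in A)=\mathbb E\big[\mathbf 1_A(\widehat S_1)\,g(W_1)\big]=\int_A\big[(1-\theta)g+\theta m\big]\phi,
\qquad m:=\frac1\zeta\int g\,\theta\phi .
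$$
By the definition of $\theta$ and (1),
$$
\zeta\,(m-\lambda)=\int(g-\lambda)\,\theta\phi=\int_{-\infty}^c(g-\rho)\phi=H(c).
$$
Finally, $H(c)=\int_c^\infty(\rho-g)\phi\ge0$ by (2). ∎

### B.2 Proof of Theorem 2

If $\delta=0$, then $\widehat Y_1\sim P=Q$. Let $\delta>0$. The output has the form $\mu_p+\sigma(Se+Z_{\perp,I})$, where $(S,I)=(\widehat S_J,J)$ in line 3 and $I=1$ in line 4.

Line 3 contributes $\min\{p,q_\delta\}$ to the density of $S$. Line 4 is therefore reached with probability $\int(q_\delta-p)_+$, and it contributes $(q_\delta-p)_+$. The two contributions add up to $q_\delta$. The pair $(S,I)$ is independent of the i.i.d. vectors $Z_{\perp,1},\dots,Z_{\perp,K}$. Hence $Z_{\perp,I}$ has law $\mathcal N(0,I_d-ee^\top)$ conditionally on $(S,I)$, and $Y\sim Q$.

In a draft tree, each child is its proposal mean plus its own independent Gaussian noise. Condition on the current root, all earlier rounds, and the noises and auxiliary randomness used by the verifier calls already made in this round. These determine the committed states, the current node and its means $\mu_p,\mu_q$. They do not include the noises of the current node's children. Those children are thus conditionally i.i.d. with law $P$, and the next committed state has conditional law $Q$. Induction on the step gives the law of the target chain.

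It remains to check that the two named rules use the correct $p$. For score resampling this is Proposition 1. For RASS, given $\widehat S_1=s$, the number of smaller projections is $\mathrm{Binomial}(K-1,\Phi(s))$. The sum in (6) is therefore $\Pr(J=1\mid\widehat S_1=s)$, and by symmetry $\widehat S_J$ has density $p_\omega$. ∎

### B.3 Proof of Theorem 3

If $\delta=0$, then $\sup_s\{\Phi(s)^K-\Phi(s)\}=0$ and Algorithm 1 always accepts. Let $\delta>0$.

*Upper bound.* Take any coupling, let $S=e^\top(Y-\mu_p)/\sigma\sim\mathcal N(\delta,1)$, and fix $s$. If every $\widehat S_k$ is at most $s$, then either $S\le s$ or $Y$ is not a draft. Hence
$$
\Phi(s)^K\le\Phi(s-\delta)+\Pr(Y\text{ is not a draft}).
$$
The acceptance probability is thus at most $1-\sup_sH(s)$.

*Attainment.* By (3) and (5), $p\ge q_\delta$ on $(-\infty,c)$. On $[c,\infty)$ we have $\theta=0$, so $p=g\phi\le q_\delta$ by (2). By Theorem 2, Algorithm 1 is exact and reaches line 4 with probability
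$$
\int(q_\delta-p)_+=\int_c^\infty(\rho-g)\phi=H(c).
$$
It therefore accepts with probability at least $1-H(c)\ge1-\sup_sH(s)$. The upper bound forces equality throughout. ∎

## C Implementing Score Resampling

**Parameters.** The finite endpoints among $a,c$ are the zeros of the concave function $\log(g/\rho)$ and can be found by bisection. The values $\lambda$ and $H(c)$ are then explicit, and $\zeta$ is a one-dimensional integral. All of them depend only on $(\delta,K)$.

**Fresh scores.** Draw $W\sim\mathcal N(0,1)$ and keep it with probability $\theta(W)$, repeating until one is kept. A draft needs a fresh score with probability $\zeta$, and each fresh score takes $1/\zeta$ trials on average. A node therefore needs $K$ trials in expectation. Bullo et al. (2026b, Appendix D.3) use the same accounting for residual draws.

**Residual sampling.** The residual is supported on $[c,\infty)$. By (1), its survival function there is $H(s)/H(c)$. Concavity of $\log(g/\rho)$ gives $g<\rho$ on $(c,\infty)$, so this function is strictly decreasing. Line 4 thus amounts to drawing $U$ uniformly from $(0,1)$ and solving $H(S)=U\,H(c)$ for $S>c$.
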